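# A short convergence proof for relaxed Halpern–Tseng algorithms under corrected parameter conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamu, Kumam, Kitkuan and Padcharoen proposed a relaxed and a relaxed inertial Tseng algorithm in 2-uniformly convex, uniformly smooth Banach spaces. The algorithms seek a zero of the sum of a Lipschitz monotone operator and a maximal monotone operator that is also a fixed point of a relatively nonexpansive mapping. We give a short proof that both converge strongly when such a point exists. As printed, the two original theorems lack necessary restrictions on the parameters and are false. We prove them under conditions weaker than those the original proof uses tacitly, and we show by examples that none of these conditions can be deleted. The argument rests on one identity and one compactness step. It needs no preliminary bound on the iterates, no asymptotic regularity and no division into cases.

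*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Tseng algorithm, Halpern iteration, relatively nonexpansive mapping, relaxation, inertia.

## 1. Introduction

Let $E$ be a real Banach space, and let $A:E\to E^*$ and $B:E\to2^{E^*}$ be monotone. Consider the problem
$$\text{find } x\in E \text{ with } 0\in(A+B)x. \tag{1.1}$$
In Hilbert spaces, the forward-backward method [11, 15] is the standard way to solve (1.1) when $A$ is inverse strongly monotone. Tseng [22] added a correction step that makes Lipschitz continuity of $A$ sufficient for weak convergence. Cholamjiak, Hieu and Cho [8] studied relaxed and inertial forms of his method. Shehu [19] combined it with Halpern's anchoring [9] and obtained strong convergence in 2-uniformly convex, uniformly smooth spaces.

Adamu et al. [1] asked in addition that the solution be fixed by a mapping $T$. Given an anchor $u\in E$ and a point $w_n$, one step of their method is
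$$\begin{cases}
y_n=(J+\lambda_nB)^{-1}(Jw_n-\lambda_nAw_n),\\
z_n=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Aw_n)\big),\\
u_n=J^{-1}\big(\beta_nJz_n+(1-\beta_n)JTz_n\big),\\
x_{n+1}=J^{-1}\big((1-\theta_n)Jw_n+\theta_n(\gamma_nJu+(1-\gamma_n)Ju_n)\big).
\end{cases} \tag{1.2}$$
Here $J$ is the normalized duality map. Their main result reads as follows, with $\mu$ and $\rho$ the constants of the space recalled in (2.1).

**Statement 1.1** ([1, Theorem 3.5]). *Let $E$ be 2-uniformly convex and uniformly smooth, $A$ monotone and $L$-Lipschitz, $B$ maximal monotone and $T$ relatively nonexpansive, with $\Omega=(A+B)^{-1}0\cap F(T)\ne\emptyset$. Let $\theta_n,\beta_n\in(0,1]$, $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $0<\lambda<\lambda_n<\sqrt\mu/(\sqrt\rho L)$. Then (1.2) with $w_n=x_n$ converges strongly to a point of $\Omega$.*

Theorem 3.6 of [1] asserts the same when $w_n$ is an inertial extrapolation of $x_n$ and $x_{n-1}$.

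**Remark 1.1.** Neither assertion is true as printed. Take $E=\mathbb R$, $A=B=T=0$, $\beta_n=1$ and $x_0=x_1=u=1$. Every iterate equals $1$, while $\Omega=\{0\}$.

The proof in [1] passes from its inequality (3.22) to its limits (3.23) by treating two coefficients as bounded away from zero. This amounts to assuming
$$\liminf\theta_n>0,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1,\qquad \limsup\lambda_n<\frac{\sqrt\mu}{\sqrt\rho L}. \tag{1.3}$$
We prove both theorems under conditions (C1) and (C2) of Section 3, which are weaker than (1.3). No assumption on the space, the operators or the inertial parameters is added.

The proof in [1] follows an established pattern; compare Nilsrakoo and Saejung [14]. One bounds the iterates and then separates two cases by Maingé's lemma [12]. In each case one shows that the residuals vanish and applies the variational inequality for the generalized projection. Xu's lemma [25] then gives convergence.

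The closest general theorem we know is that of Aoyama, Kimura and Kohsaka [4, Theorem 4.1]. It treats Halpern iterations without outer relaxation or inertia, and its proof has the same pattern. Shorter presentations move the case distinction into a lemma on real sequences; see [10, 18] and, recently, [6, Lemma 3.1].

**Question.** How much of this machinery do the two theorems need?

We keep only a version of Xu's lemma, which we prove. An exact expansion of the last step of (1.2) gives
$$\phi(p,x_{n+1})\le(1-\theta_n\gamma_n)\phi(p,w_n)+\theta_n\gamma_n\big(\phi(p,u)-R_n\big),$$
where $\phi$ is Alber's functional and $p$ minimizes $\phi(\cdot,u)$ on $\Omega$. The number $R_n$ is $\phi(x_{n+1},u)$ plus a penalty for the residuals, with a weight tending to infinity. Along any subsequence on which $R_n$ is bounded, the points $x_{n+1}$ are bounded and have their weak cluster points in $\Omega$. Hence $\liminf R_n\ge\phi(p,u)$. This holds for an *arbitrary* sequence $\{w_n\}$, so a single argument serves both algorithms.

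**Remark 1.2.** Several ingredients are borrowed.

- The estimate (3.2) is Tseng's [22], in the Banach space form of [19, 1].
- Dividing the residual by the anchor weight and absorbing it into the error term of Xu's lemma is a known way to avoid two cases. We recall it from Hilbert space work on split fixed point problems; see Wang and Xu [23]. The versions we know bound the iterates first and use the variational inequality for the projection.
- Comparing squared distances to the anchor is customary for Halpern iterations in geodesic spaces; see Saejung [17].
- Lemma 2.1 is, up to duality, the bias-variance identity for Bregman distances; see [5]. A two-point form appears in the proof of [4, Theorem 5.5].
- Controlling inertia through the positive increments of the distance goes back to Alvarez and Attouch [3].

Our contribution is the combination. With the identity, one quantity $R_n$ supplies boundedness, vanishing residuals and the identification of the limit.

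## 2. Preliminaries

Throughout, $E$ is a 2-uniformly convex and uniformly smooth real Banach space, $A:E\to E^*$ is monotone and $L$-Lipschitz with $L>0$, and $B:E\to2^{E^*}$ is maximal monotone.

We use the following standard facts. The space $E$ is reflexive, and $J:E\to E^*$ is a bijection that is uniformly continuous on bounded sets [21]. For $s>0$, the inverse $(J+sB)^{-1}$ is single-valued and defined on all of $E^*$ [16].

Following Alber [2], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
This functional is weakly lower semicontinuous in $x$, and $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$. The constants in the step size bound are any $\mu,\rho>0$ such that
$$\mu\|x-y\|^2\le\phi(x,y)\le\rho\|Jx-Jy\|^2\qquad(x,y\in E). \tag{2.1}$$
The left inequality expresses the 2-uniform convexity of $E$ [24]. The right one is the smoothness inequality $\|f+h\|^2\le\|f\|^2+2\langle J^{-1}f,h\rangle+\rho\|h\|^2$ of $E^*$, written with $f=Jx$ and $f+h=Jy$. So these are the constants of [1].

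**Definition 2.1** ([13]). A mapping $T:E\to E$ with nonempty fixed point set $F(T)$ is *relatively nonexpansive* if

1. $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in E$;
2. $v_k\rightharpoonup q$ and $\|v_k-Tv_k\|\to0$ imply $q\in F(T)$.

The definition of $\phi$ gives, for all $p,v,w\in E$,
$$\phi(p,w)-\phi(v,w)=\|p\|^2-\|v\|^2+2\langle v-p,Jw\rangle. \tag{2.2}$$

**Lemma 2.1.** *If $Jv=\sum_{i=1}^mc_iJv_i$ with real coefficients $c_i$ of sum $1$, then for every $p\in E$,*
$$\phi(p,v)=\sum_{i=1}^mc_i\big[\phi(p,v_i)-\phi(v,v_i)\big].$$

*Proof.* By (2.2), the right side equals $\|p\|^2-\|v\|^2+2\langle v-p,Jv\rangle=\phi(p,v)$. □

The next lemma is a known consequence of the maximality of $A+B$. A direct proof is short.

**Lemma 2.2.** *If $v_k\rightharpoonup q$, $r_k\in(A+B)v_k$ and $\|r_k\|\to0$, then $0\in(A+B)q$.*

*Proof.* Fix $0<s<\mu/L$ and let $v=(J+sB)^{-1}(Jq-sAq)$. Then
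$$r:=s^{-1}(Jq-Jv)+Av-Aq\in(A+B)v.$$
Monotonicity gives $\langle v-v_k,r-r_k\rangle\ge0$. By (2.1), $\langle v-q,Jv-Jq\rangle\ge\mu\|v-q\|^2$. Letting $k\to\infty$, we obtain
$$0\le\langle v-q,r\rangle\le(L-\mu/s)\|v-q\|^2.$$
Hence $v=q$ and $r=0$. □

For $\alpha=0$, the last lemma is Xu's [25].

**Lemma 2.3.** *Let $a_n,\delta_n\ge0$, $t_n\in[0,1]$, $0\le\alpha_n\le\alpha<1$ and $\xi_n\in\mathbb R$ satisfy*
$$a_{n+1}\le(1-t_n)\big(a_n+\alpha_n(a_n-a_{n-1})\big)+t_n\xi_n+\delta_n\qquad(n\ge1).$$
*If $\sum t_n=\infty$, $\sum\delta_n<\infty$ and $\limsup\xi_n\le0$, then $a_n\to0$.*

*Proof.* Put $h_n=\max\{a_n-\alpha a_{n-1},\,(1-\alpha)a_n\}$. Given $\varepsilon>0$, choose $m$ with $\sum_{n\ge m}\delta_n\le\varepsilon$ and $\xi_n\le\varepsilon$ for $n\ge m$. Since $a_n+\alpha_n(a_n-a_{n-1})\le h_n+\alpha a_n$, we have for $n\ge m$
$$a_{n+1}\le(1-t_n)(h_n+\alpha a_n)+t_n\varepsilon+\delta_n.$$
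Subtracting $\alpha a_n$ shows that $a_{n+1}-\alpha a_n\le(1-t_n)h_n+t_n\varepsilon+\delta_n$. Multiplying instead by $1-\alpha$, and using $(1-\alpha)a_n\le h_n$, gives the same bound for $(1-\alpha)a_{n+1}$. Thus
$$h_{n+1}-\varepsilon\le(1-t_n)(h_n-\varepsilon)+\delta_n.$$
By induction, $h_{n+1}\le2\varepsilon+h_m\prod_{k=m}^n(1-t_k)$, and the product tends to $0$. So $h_n\to0$, and therefore $a_n\to0$. □

## 3. Main result

### 3.1. Relaxed Halpern–Tseng algorithm

**Theorem 3.1.** *Let $E$, $A$ and $B$ be as in Section 2, let $T:E\to E$ be relatively nonexpansive, and suppose that $\Omega=(A+B)^{-1}0\cap F(T)\ne\emptyset$. Let $\theta_n,\beta_n\in(0,1]$, $\gamma_n\in(0,1)$ and $0<\lambda\le\lambda_n<\sqrt\mu/(\sqrt\rho L)$. Put $\kappa_n=\mu-\rho L^2\lambda_n^2>0$, and assume*
$$\sum_{n=1}^\infty\theta_n\gamma_n=\infty, \tag{C1}$$
$$\frac{\beta_n}{\gamma_n}\to\infty,\qquad\frac{1-\beta_n}{\gamma_n}\to\infty,\qquad\frac{\kappa_n}{\gamma_n}\to\infty. \tag{C2}$$
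*Then, for any $u,x_1\in E$, the sequence generated by (1.2) with $w_n=x_n$ converges strongly to $\Pi_\Omega u$, the unique minimizer of $\phi(\cdot,u)$ on $\Omega$.*

Conditions (C1) and (C2) imply $\sum\gamma_n=\infty$ and $\gamma_n\to0$. Conversely, they follow from these two conditions together with (1.3).

A minimizer exists. Indeed, $\Omega$ is weakly sequentially closed, by Definition 2.1(2) and by Lemma 2.2 with $r_k=0$. Moreover $\phi(\cdot,u)$ is coercive and weakly lower semicontinuous on the reflexive space $E$. Fix any minimizer $p\in\Omega$ and write $t_n=\theta_n\gamma_n$.

**Lemma 3.1.** *Under the hypotheses of Theorem 3.1, let $\{w_n\}$ be any sequence in $E$, and define $y_n,z_n,u_n,x_{n+1}$ by (1.2). Then there are real numbers $\xi_n$ with $\limsup\xi_n\le0$ such that*
$$\phi(p,x_{n+1})\le(1-t_n)\phi(p,w_n)+t_n\xi_n\qquad(n\ge1).$$

*Proof.* **Step 1: Tseng's estimate.** The first two lines of (1.2), together with (2.1), give
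$$r_n:=\frac{Jw_n-Jz_n}{\lambda_n}\in(A+B)y_n,\qquad \phi(y_n,z_n)\le\rho L^2\lambda_n^2\|y_n-w_n\|^2. \tag{3.1}$$
Apply (2.2) twice with $v=y_n$. Since $A+B$ is monotone and $0\in(A+B)p$,
$$\big[\phi(p,w_n)-\phi(y_n,w_n)\big]-\big[\phi(p,z_n)-\phi(y_n,z_n)\big]=2\lambda_n\langle y_n-p,r_n\rangle\ge0.$$
By Definition 2.1(1), (2.1) and (3.1), it follows that
$$\phi(p,Tz_n)\le\phi(p,z_n)\le\phi(p,w_n)-\kappa_n\|y_n-w_n\|^2. \tag{3.2}$$

**Step 2: the recursion.** By (1.2), $Jx_{n+1}$ is the convex combination of $Jw_n$, $Ju$, $Jz_n$, $JTz_n$ with weights
$$1-\theta_n,\qquad t_n,\qquad\theta_n(1-\gamma_n)\beta_n,\qquad\theta_n(1-\gamma_n)(1-\beta_n).$$
Apply Lemma 2.1, discard the term $-(1-\theta_n)\phi(x_{n+1},w_n)$, and insert (3.2). The result is
$$\phi(p,x_{n+1})\le(1-t_n)\phi(p,w_n)+t_n\big(\phi(p,u)-R_n\big),$$
where
$$R_n=\phi(x_{n+1},u)+\frac{1-\gamma_n}{\gamma_n}\Big[\kappa_n\|y_n-w_n\|^2+\beta_n\phi(x_{n+1},z_n)+(1-\beta_n)\phi(x_{n+1},Tz_n)\Big].$$
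Set $\xi_n=\phi(p,u)-R_n$.

**Step 3: $\limsup\xi_n\le0$.** Suppose not. Then $R_n\le c<\phi(p,u)$ along a subsequence, to which we now restrict $n$. Every term of $R_n$ is nonnegative, so each is at most $c$. By (2.1), the first term shows that $\{x_{n+1}\}$ is bounded. By (C2) and (2.1), the other three show that
$$\|y_n-w_n\|\to0,\qquad\|x_{n+1}-z_n\|\to0,\qquad\|x_{n+1}-Tz_n\|\to0.$$
Also $\|y_n-z_n\|\to0$, by (3.1) and (2.1). Along a further subsequence, therefore, $x_{n+1}$, $z_n$, $y_n$ and $w_n$ converge weakly to one point $q$.

Since $\|z_n-Tz_n\|\to0$, we have $q\in F(T)$. Since $\|w_n-z_n\|\to0$, $\lambda_n\ge\lambda$, and $J$ is uniformly continuous on bounded sets, we have $\|r_n\|\to0$. Lemma 2.2 now gives $q\in\Omega$. But
$$\phi(q,u)\le\liminf\phi(x_{n+1},u)\le c<\phi(p,u),$$
which contradicts the choice of $p$. □

*Proof of Theorem 3.1.* Apply Lemma 3.1 with $w_n=x_n$, and then Lemma 2.3 with $a_n=\phi(p,x_n)$, $a_0=0$ and $\alpha=\delta_n=0$. We get $\mu\|x_n-p\|^2\le\phi(p,x_n)\to0$. As $p$ was an arbitrary minimizer, the minimizer is unique. □

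### 3.2. Relaxed inertial Halpern–Tseng algorithm

**Theorem 3.2.** *Keep the hypotheses of Theorem 3.1. Given $u,x_0,x_1\in E$, generate $\{x_n\}$ by (1.2) with*
$$w_n=J^{-1}\big(Jx_n+\alpha_n(Jx_n-Jx_{n-1})\big),$$
*where*
$$0\le\alpha_n\le\alpha<1,\qquad\sum_{n=1}^\infty\alpha_n\|Jx_n-Jx_{n-1}\|^2<\infty. \tag{3.3}$$
*Then $\{x_n\}$ converges strongly to $\Pi_\Omega u$.*

*Proof.* Put $a_n=\phi(p,x_n)$. Lemma 2.1, with coefficients $1+\alpha_n$ and $-\alpha_n$, gives
$$\phi(p,w_n)\le a_n+\alpha_n(a_n-a_{n-1})+\delta_n,\qquad\delta_n:=\alpha_n\phi(w_n,x_{n-1}).$$
Since $Jw_n-Jx_{n-1}=(1+\alpha_n)(Jx_n-Jx_{n-1})$, inequality (2.1) yields $\delta_n\le4\rho\alpha_n\|Jx_n-Jx_{n-1}\|^2$. Hence $\sum\delta_n<\infty$. Lemmas 3.1 and 2.3 give $a_n\to0$, so $x_n\to p$. □

**Remark 3.1.** The rule for $\alpha_n$ in [1, Theorem 3.6] enforces $\alpha_n\le\alpha<1$ and $\alpha_n\|Jx_n-Jx_{n-1}\|^2\le\epsilon_n$ with $\sum\epsilon_n<\infty$. It therefore implies (3.3). Its further requirement $\alpha_n\phi(x_n,x_{n-1})\le\epsilon_n$ is not used here.

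### 3.3. Corollaries

**Corollary 3.1.** *If $T=I$, Theorems 3.1 and 3.2 hold without the two conditions on $\beta_n$ in (C2). The limit is the minimizer of $\phi(\cdot,u)$ on the solution set of (1.1).*

*Proof.* Here $u_n=z_n$ for every choice of $\beta_n$, so we may take $\beta_n=1/2$. Then those two conditions reduce to $\gamma_n\to0$, which follows from the third because $\kappa_n\le\mu$. □

Conditions (C1) and (C2) also admit parameters that (1.3) excludes. An example is $\theta_n=\gamma_n=(n+1)^{-1/2}$ and $\beta_n=(n+1)^{-1/4}$, with any admissible constant step size.

## 4. Application and examples

### 4.1. Application to $J$-fixed points

For $S:E\to E^*$, let $F_J(S)=\{x:Sx=Jx\}$. Following [7], call $S$ *relatively $J$-nonexpansive* if

- $F_J(S)\ne\emptyset$;
- $\phi(p,J^{-1}Sx)\le\phi(p,x)$ for all $p\in F_J(S)$ and $x\in E$;
- $v_k\rightharpoonup q$ and $\|Jv_k-Sv_k\|\to0$ imply $q\in F_J(S)$.

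Since $J$ is uniformly continuous on bounded sets, $T=J^{-1}S$ is then relatively nonexpansive, with $F(T)=F_J(S)$. Hence Theorems 3.1 and 3.2 hold with $Sz_n$ in place of $JTz_n$ and $F_J(S)$ in place of $F(T)$. This gives [1, Theorems 4.7 and 4.8] under (C1) and (C2).

### 4.2. None of the added conditions can be deleted

Take $E=\mathbb R$, $\mu=\rho=L=1$, $B=0$, $\lambda=1/4$ and $w_n=x_n$. Unless stated otherwise, let
$$A=0,\quad T=0,\quad\theta_n=1,\quad\beta_n=\lambda_n=\tfrac12,\quad\gamma_n=\tfrac1{n+2},\quad u=2,\quad x_1=1.$$
In each example below, $\Omega=\{0\}$ and all hypotheses of Statement 1.1 hold. Exactly one of the four requirements in (C1) and (C2) fails, and $x_n\not\to0$.

**Example 4.1** ((C1) fails). Let $\theta_n=2^{-n}$. The iterates are positive and satisfy $x_{n+1}\ge(1-2^{-n})x_n$. Hence $x_n\ge\prod_{k\ge1}(1-2^{-k})>0$.

**Example 4.2** ($(1-\beta_n)/\gamma_n$ is bounded). Let $\beta_n=1-\gamma_n$, so that $u_n=(1-\gamma_n)x_n$. If $x_n\ge1$, then $x_{n+1}\ge2\gamma_n+(1-\gamma_n)^2\ge1$. Thus $x_n\ge1$ for all $n$.

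**Example 4.3** ($\kappa_n/\gamma_n$ is bounded). Let $A=T=I$ and $\lambda_n=1-\gamma_n$. Then $u_n=z_n=\big(1-\gamma_n(1-\gamma_n)\big)x_n$. The induction of Example 4.2 again gives $x_n\ge1$.

**Example 4.4** ($\beta_n/\gamma_n$ is bounded). This adapts an example of Suzuki [20]. Let $T=-I$, $u=5$, $x_1=-1$, $\gamma_{2k-1}=\frac1{3k}$, $\gamma_{2k}=\frac1{9k}$ and $\beta_n=\gamma_n/2$. Then
$$x_{n+1}=5\gamma_n-(1-\gamma_n)^2x_n.$$
If $x_{2k-1}\le-1$, then $x_{2k}\ge1+\frac1k$, and so
$$x_{2k+1}\le\frac5{9k}-\Big(1-\frac2{9k}\Big)\Big(1+\frac1k\Big)=-1-\frac2{9k}+\frac2{9k^2}\le-1.$$
Thus $|x_n|\ge1$ for all $n$.

### 4.3. Conclusion

Under (C1) and (C2), and under (3.3) in the inertial case, both algorithms of [1] converge strongly to $\Pi_\Omega u$. This includes all parameters satisfying the printed hypotheses and the tacit ones in (1.3). The examples show that no added condition can be dropped from the general theorem, although a particular problem may need fewer, as in Corollary 3.1.

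Besides the preliminary bound on the iterates and the case distinction, the proof dispenses with the convexity of $\Omega$, the variational inequality for $\Pi_\Omega$, the gauge inequality for uniformly convex spaces, and the sum theorem for maximal monotone operators.

## References

[1] Adamu, A.; Kumam, P.; Kitkuan, D.; Padcharoen, A. Relaxed modified Tseng algorithm for solving variational inclusion problems in real Banach spaces with applications. *Carpathian J. Math.* **39** (2023), no. 1, 1–26.

[2] Alber, Y. Metric and generalized projection operators in Banach spaces: properties and applications. *Theory and applications of nonlinear operators of accretive and monotone type*, 15–50, Dekker, New York, 1996.

[3] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

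[4] Aoyama, K.; Kimura, Y.; Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628, 2012.

[5] Banerjee, A.; Merugu, S.; Dhillon, I. S.; Ghosh, J. Clustering with Bregman divergences. *J. Mach. Learn. Res.* **6** (2005), 1705–1749.

[6] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451, 2026.

[7] Chidume, C. E.; Adamu, A.; Okereke, L. C. Strong convergence theorem for some nonexpansive-type mappings in certain Banach spaces. *Thai J. Math.* **18** (2020), no. 3, 1537–1548.

[8] Cholamjiak, P.; Van Hieu, D.; Cho, Y. J. Relaxed forward-backward splitting methods for solving variational inclusions and applications. *J. Sci. Comput.* **88** (2021), Paper No. 85.

[9] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

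[10] He, S.; Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* **2013**, Art. ID 942315.

[11] Lions, P. L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **16** (1979), 964–979.

[12] Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16** (2008), 899–912.

[13] Matsushita, S.; Takahashi, W. A strong convergence theorem for relatively nonexpansive mappings in a Banach space. *J. Approx. Theory* **134** (2005), 257–266.

[14] Nilsrakoo, W.; Saejung, S. Strong convergence theorems by Halpern–Mann iterations for relatively nonexpansive mappings in Banach spaces. *Appl. Math. Comput.* **217** (2011), 6577–6586.

[15] Passty, G. B. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. *J. Math. Anal. Appl.* **72** (1979), 383–390.

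[16] Rockafellar, R. T. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* **149** (1970), 75–88.

[17] Saejung, S. Halpern's iteration in CAT(0) spaces. *Fixed Point Theory Appl.* **2010**, Art. ID 471781.

[18] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[19] Shehu, Y. Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces. *Results Math.* **74** (2019), no. 4, 1–24.

[20] Suzuki, T. Reich's problem concerning Halpern's convergence. *Arch. Math. (Basel)* **92** (2009), 602–613.

[21] Takahashi, W. *Nonlinear functional analysis.* Yokohama Publishers, Yokohama, 2000.

[22] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[23] Wang, F.; Xu, H.-K. Weak and strong convergence of two algorithms for the split fixed point problem. *Numer. Math. Theory Methods Appl.* **11** (2018), no. 4, 770–781.

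[24] Xu, H.-K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **16** (1991), 1127–1138.

[25] Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.
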